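\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,geometry,enumerate,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\vspace{6pt}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{The Exact Threshold for Obvious Manipulations of Quantile Stable Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arribillaga and Pepa Risma showed that, for each $q>0$, doctors can obviously manipulate the $q$-quantile stable mechanism in some market with contracts. We determine what happens in each given market. If the market is many-to-one and hospitals satisfy substitutability and the law of aggregate demand, we identify an integer $\kappa$ such that the mechanism is not obviously manipulable exactly when $q\le 1/\kappa$. In one-to-one markets, a single pair with two alternative contracts can make $\kappa$ exponential in the number of doctors, and recognizing non-obvious manipulability is coNP-complete for each fixed $q\in(0,1/2]$ and easy for every other $q$. These results rest on a characterization of all stable mechanisms that are not obviously manipulable, which needs only substitutability. We extend the characterization to many-to-many markets with substitutable preferences and unitary doctors, answering a question of Arribillaga, Millan and Pepa Risma.

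\bigskip
\noindent\emph{JEL classification:} C78, D47, D71.

\bigskip
\noindent\emph{Keywords:} obvious manipulations, matching with contracts, quantile stable mechanisms, computational complexity
\end{abstract}

\section{Introduction}

In a matching market with contracts, doctors and hospitals settle both who works where and on which terms. One doctor and one hospital may therefore have several alternative contracts to choose from. An allocation is \emph{stable} when nobody wants to drop a signed contract and no pair wants to sign a new one. With substitutable preferences, stable allocations exist, and the deferred acceptance (DA) algorithm finds the best one for the proposing side \citep{gale1962,hatfield2005}.

The \emph{quantile stable allocations} lie between these two extremes \citep{teo1998,chen2016median}. If there are $k$ stable allocations, the $j$-th quantile gives every doctor the $j$-th best of her $k$ stable assignments. The \emph{$q$-quantile stable mechanism} $\phi^q$ of \citet{chen2021} takes $j$ close to $kq$. Thus $\phi^0$ is the doctor-proposing DA, $\phi^{1/2}$ is the median mechanism, and $\phi^1$ is the hospital-proposing DA. \citet{manasero2026} give a recent structural description of quantile stable matchings.

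We take hospitals' preferences as given and study the incentives of doctors. Following \citet{troyan2020}, a misreport is an \emph{obvious manipulation} if it improves the doctor's worst possible outcome or her best possible outcome. A mechanism with no such misreport is \emph{not obviously manipulable} (NOM). Without alternative contracts, every stable mechanism is NOM \citep{troyan2020,apr2025geb}. With them, \citet{apr2025note} proved that only $\phi^0$ is NOM in all markets. For each $q>0$ they exhibit an obvious manipulation in a market where one pair has more than $1/q$ contracts. Their theorem does not say which quantiles are NOM in a given market, or whether small quantiles are NOM when contractual terms are few.

We answer both questions. Consider a many-to-one market in which hospitals satisfy substitutability and the law of aggregate demand. Let $m$ be the largest number of contracts that a hospital finds acceptable with a single doctor. Our main result, Theorem~\ref{thm:threshold}, says that
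\[
\phi^q\text{ is NOM}\quad\Longleftrightarrow\quad q\le 1/\kappa,\qquad\text{where }\kappa=\max\{m,c\}.
\]
The integer $c$ is the largest number of stable allocations at a profile where only one of them gives a certain doctor as much as she can guarantee herself. The best case can be improved exactly when $q>1/m$, and the worst case exactly when $q>1/c$.

For one-to-one markets we determine how large $\kappa$ can be when only one pair has alternatives. With $n$ doctors and two contracts for that pair, the largest value is $1+f(n-1)$, where $f(n)$ is the maximum number of stable matchings in a marriage market of size $n$ (Theorem~\ref{thm:extremal}). So the impossibility for every $q>0$ needs just \emph{one} alternative contract. It also needs only $O(\log(1/q))$ contracts in total as $q\to0$, and this order is optimal. We then show that deciding whether $\phi^q$ is NOM in a one-to-one market is coNP-complete for each fixed $q\in(0,1/2]$ (Theorem~\ref{thm:complexity}). For $q>1/2$, it is NOM exactly when $m=1$.

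The closest later work is \citet{amp2026}, on many-to-many markets. They give sufficient conditions for obvious manipulability in a fixed market. In our model, their Theorem~3 says that $\phi^1$ is obviously manipulable in the best case if $m\ge2$. They leave open the characterization of NOM stable mechanisms when doctors are \emph{unitary}, that is, never choose two contracts with one hospital. Assuming only substitutability, we give such a characterization for many-to-one markets (Theorem~\ref{thm:char}) and for their unitary domain (Theorem~\ref{thm:unitary}).

Obvious manipulations have also been examined in voting \citep{aziz2021,ab2024}, cake-cutting \citep{ortega2022} and housing markets \citep{doi2026}.

Section~\ref{sec:model} sets out the model and the known facts that we use. Section~\ref{sec:results} contains the results and their proofs.

\section{Model}\label{sec:model}

There are nonempty finite sets $D$ of doctors and $H$ of hospitals, and a finite set $\X$ of contracts. A contract $x$ names a doctor $x_D$ and a hospital $x_H$. For $Y\subseteq\X$, let $Y_i$ be the set of contracts in $Y$ that name agent $i$. We write $Y+x$ for $Y\cup\{x\}$ and $Y-x$ for $Y\setminus\{x\}$. An \textbf{allocation} is a set $Y$ with at most one contract per doctor, and we then identify $Y_d$ with $d$'s contract or with $\emptyset$.

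Doctor $d$ may have any strict preference $P_d$ over $\X_d\cup\{\emptyset\}$, with weak version $R_d$. A contract is \emph{acceptable} to her if she prefers it to $\emptyset$. We describe a preference by listing its acceptable contracts from best to worst. To \emph{delete} a contract is to move it below $\emptyset$. A profile is written $P=(P_d,P_{-d})$.

Hospital $h$ has a fixed and commonly known strict preference $P_h$ over the allocations contained in $\X_h$. Let $C_h(Y)$ be its best allocation contained in $Y_h$, and let $C_H(Y)=\bigcup_hC_h(Y)$. A contract $x\in\X_h$ is \emph{acceptable} to $h$ if $\{x\}\,P_h\,\emptyset$. A \textbf{market} consists of $D$, $H$, $\X$ and the hospitals' preferences. We always assume \textbf{substitutability}: if $x\in Z\subseteq Y$ and $x\in C_h(Y)$, then $x\in C_h(Z)$. For quantile mechanisms we also assume the \textbf{law of aggregate demand} (LAD): if $Z\subseteq Y$, then $|C_h(Z)|\le|C_h(Y)|$. Both conditions hold in \textbf{one-to-one} markets, where hospitals rank every set of two or more contracts below $\emptyset$.

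Let $C$ be $C_H$, or the choice function of any agent with a strict substitutable preference. It has the following standard properties.
\begin{enumerate}[(C1)]
\item If $C(Y)\subseteq Z\subseteq Y$, then $C(Z)=C(Y)$.
\item If $C(Y)=Y$ and $x\notin C(Y+x)$ for all $x\in S\setminus Y$, then $C(Y\cup S)=Y$.
\item If $C(Y\cup Z)=Z$ and $x\notin C(Y+x)$, then $x\notin C(Z+x)$.
\item If $x\notin C(\{x,y\})$ and $y\notin C(Y+y)$, then $x\notin C(Y+x)$.
\end{enumerate}
Property (C1) follows from maximization. For (C2), substitutability gives $C(Y\cup S)\subseteq Y$, and (C1) applies. For (C3), $x$ is rejected from $(Y\cup Z)+x$, so (C1) gives $C((Y\cup Z)+x)=Z=C(Z+x)$. For (C4), both $x$ and $y$ are rejected from $Y+x+y$, so $C(Y+x)=C(Y+x+y)$.\footnote{Property (C4) is closely related to the Pareto separability of \citet{hatfield2010}.}

An allocation $Y$ is \textbf{individually rational} if $C_H(Y)=Y$ and $Y_d\,R_d\,\emptyset$ for all $d$. A contract $x$ \textbf{blocks} $Y$ if $x\,P_{x_D}\,Y_{x_D}$ and $x\in C_H(Y+x)$. An individually rational allocation that no contract blocks is \textbf{stable}. Let $\Sigma(P)$ be the set of stable allocations at $P$. Write $Z\le Y$ if $Y_d\,R_d\,Z_d$ for all $d$. Let $Y\vee Z$ give each doctor the better of her two assignments, and $Y\wedge Z$ the worse. We use three known results.
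\begin{enumerate}[(S1)]
\item $\Sigma(P)$ has a greatest element, the \emph{doctor-optimal} allocation, and a least element. They are computed by the doctor-proposing and the hospital-proposing DA, respectively \citep{hatfield2005}.
\item Under LAD, each agent signs the same number of contracts in all stable allocations \citep{hatfield2005}.
\item Under LAD, $\Sigma(P)$ is closed under $\vee$ and $\wedge$ (\citealp{fleiner2003}; see also \citealp{alkan2002}).
\end{enumerate}

A \textbf{mechanism} $\phi$ assigns an allocation $\phi(P)$ to each profile. It is stable if $\phi(P)\in\Sigma(P)$ for all $P$.

\begin{definition}
Assume LAD and let $q\in[0,1]$. At a profile $P$ with $k=|\Sigma(P)|$, put $j=\max\{1,\lceil kq\rceil\}$. The \textbf{$q$-quantile stable mechanism} $\phi^q$ gives each doctor $d$ the $j$-th best entry of the list $(Y_d)_{Y\in\Sigma(P)}$, repetitions included.
\end{definition}

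The allocation $\phi^q(P)$ is the join of the meets of all $j$-element subsets of $\Sigma(P)$, so it is stable by (S3).

The \textbf{option set} $O^\phi(P_d)$ is the set of outcomes $\phi_d(P_d,P_{-d})$ as $P_{-d}$ varies. Let $W(P_d,O)$ and $B(P_d,O)$ be the worst and the best element of $O$ under $P_d$.

\begin{definition}\label{def:nom}
A report $P_d'$ is an \textbf{obvious manipulation} of $\phi$ at $P_d$ \textbf{in the worst case} if
\[
W(P_d,O^\phi(P_d'))\ P_d\ W(P_d,O^\phi(P_d)),
\]
and \textbf{in the best case} if
\[
B(P_d,O^\phi(P_d'))\ P_d\ B(P_d,O^\phi(P_d)).
\]
The mechanism is \textbf{NOM} if no doctor has an obvious manipulation of either kind at any preference.
\end{definition}

Either inequality implies that $P'_d$ is profitable against some $P_{-d}$. For the first, take a subprofile that yields the worst truthful outcome. For the second, take one that yields the best outcome of $P'_d$.

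\section{Results}\label{sec:results}

\subsection{Stable mechanisms without obvious manipulations}

In school choice, \citet{troyan2020} use Hall's theorem to find the worst assignment that a truthful student can receive. We adapt this idea to contracts. A doctor can guarantee herself a certain outcome whichever stable mechanism is used, but with contracts she may have to lie to obtain it.

An allocation $M$ with $M_d=\emptyset$ \textbf{excludes} a set $S\subseteq\X_d$ if $C_H(M\cup S)=M$. The set $S$ is \textbf{safe} if no such allocation excludes it. Safety depends only on the market, and the empty set is never safe. Let $A_d$ be the set of contracts of $d$ that are acceptable to their hospitals.

\begin{definition}
The \textbf{floor} $g(P_d)$ is the best contract $x$ acceptable to $d$ such that $\{z\in\X_d:z\,R_d\,x\}$ is safe. If there is no such contract, $g(P_d)=\emptyset$. An allocation $Y$ \textbf{meets $d$'s floor} if $Y_d\,R_d\,g(P_d)$. The \textbf{top} $t(P_d)$ is the best element of $A_d\cup\{\emptyset\}$.
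\end{definition}

To \emph{truncate} $P_d$ is to delete the contracts worse than $g(P_d)$. The subprofiles in part (a) of the next lemma are a device of \citet{apr2025geb}.

\begin{lemma}\label{lem:floor}
\begin{enumerate}[(a)]
\item Suppose that $M$ excludes $S\subseteq\X_d$, and that each doctor $i\ne d$ accepts only $M_i$ (nothing, if $M_i=\emptyset$). Whatever $d$ reports, no stable allocation contains a contract of $S$.
\item Let $\bar P$ be obtained from $P$ by truncating the preferences of the doctors in a set $E$. Then $\Sigma(\bar P)$ consists of the allocations in $\Sigma(P)$ that meet the floors of all doctors in $E$. In particular, the doctor-optimal allocation at $P$ meets every floor.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $Z$ is stable and contains $x\in S$. Then $Z\subseteq M+x$, and $C_H(M+x)=M$ by (C1). Individual rationality gives $Z\ne M+x$, so there is $z\in M\setminus Z$. Its doctor is unmatched in $Z$ and accepts $z$. By substitutability, $z\in C_H(Z+z)$. Thus $z$ blocks $Z$, a contradiction.

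(b) Let $Y\in\Sigma(\bar P)$, and let $d\in E$ have $g(P_d)\ne\emptyset$. The set of contracts acceptable under $\bar P_d$ is safe. If $Y_d=\emptyset$, then $Y$ would exclude this set, by stability and (C2). So $d$ is matched and $Y$ meets her floor. Floors equal to $\emptyset$ are met by individual rationality. Hence no doctor prefers a deleted contract to her assignment, and $Y\in\Sigma(P)$.

Conversely, an allocation in $\Sigma(P)$ that meets these floors is individually rational at $\bar P$, and a contract blocking it at $\bar P$ would block it at $P$. The last assertion follows from (S1), taking $E=D$.
\end{proof}

\begin{theorem}\label{thm:char}
Let $\phi$ be a stable mechanism in a many-to-one market with substitutable hospital preferences.
\begin{enumerate}[(a)]
\item $\phi$ has no obvious manipulation in the worst case if and only if $\phi_d(P)\,R_d\,g(P_d)$ for all $d$ and $P$.
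\item $\phi$ has no obvious manipulation in the best case if and only if $t(P_d)\in O^\phi(P_d)$ for all $d$ and $P_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $d$ and $P_d$. It suffices to show that, over all reports $P'_d$, the best value of $W(P_d,O^\phi(P'_d))$ is $g(P_d)$ and the best value of $B(P_d,O^\phi(P'_d))$ is $t(P_d)$.

By Lemma~\ref{lem:floor}(b), every outcome of the truncation of $P_d$ is at least as good as $g(P_d)$. By the definition of the floor, the set of contracts strictly better than $g(P_d)$ is not safe. Lemma~\ref{lem:floor}(a) then gives a subprofile at which no report yields more than $g(P_d)$. This proves the first claim.

By individual rationality and substitutability, every outcome lies in $A_d\cup\{\emptyset\}$, so none is better than $t(P_d)$. Suppose that $d$ accepts only $t(P_d)$ (nothing, if $t(P_d)=\emptyset$) and that the others accept nothing. Then the only stable allocation gives her $t(P_d)$. This proves the second claim.
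\end{proof}

A stable allocation can miss a floor only through the terms of a contract.

\begin{lemma}\label{lem:miss}
Suppose that $Y\in\Sigma(P)$ does not meet $d$'s floor. Then $Y_d$ is a contract $y$, and there is a contract $x$ between $d$ and $h=y_H$ such that $x\,R_d\,g(P_d)$ and $\{y\}\,P_h\,\{x\}\,P_h\,\emptyset$.
\end{lemma}

\begin{proof}
Individual rationality gives $g(P_d)\ne\emptyset$, so $U=\{z:z\,R_d\,g(P_d)\}$ is safe. Let $M=Y\setminus\X_d$. By substitutability $C_H(M)=M$, so (C2) gives $x\in U$ with $x\in C_H(M+x)$. In particular, $x$ is acceptable to $h=x_H$. Since $x$ does not block $Y$, we have $x\notin C_h(Y+x)$. Hence $Y_h\ne M_h$, which means that $Y_d$ is a contract $y$ with $h$. By (C1), $y\in C_h(Y+x)$. Therefore $C_h(\{x,y\})=\{y\}$.
\end{proof}

\subsection{The threshold of a market}

Let $m$ be the maximum of $|A_d\cap\X_h|$ over all pairs $(d,h)$, with $m=1$ if all these sets are empty. Call a profile $P$ \textbf{critical} if there is a doctor whose floor is met by exactly one allocation in $\Sigma(P)$. For example, the profile at which nobody accepts anything is critical. Define
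\[
c=\max\{|\Sigma(P)|:P\text{ is critical}\},\qquad \kappa=\max\{m,c\}.
\]

A quantile meets a floor when a large enough share of the stable allocations do. The key step is to show that this share is smallest at a critical profile.

\begin{lemma}\label{lem:share}
Assume LAD. For every $P$ and $d$, at least $|\Sigma(P)|/c$ allocations in $\Sigma(P)$ meet $d$'s floor.
\end{lemma}

\begin{proof}
Put $g=g(P_d)$. The claim is immediate if $g=\emptyset$, so let $g$ be a contract. Let $\Sigma^+$ be the set of stable allocations that meet $d$'s floor. It is nonempty by Lemma~\ref{lem:floor}(b). By (S3), its meet $G$ belongs to $\Sigma^+$. Let $\Sigma^-=\{Z\in\Sigma(P):Z\le G\}$, so that $\Sigma^+\cap\Sigma^-=\{G\}$.

The map $Y\mapsto(Y\vee G,Y\wedge G)$ sends $\Sigma(P)$ into $\Sigma^+\times\Sigma^-$. It is injective, since $Y_i$ can be recovered from $G_i$ and the better and the worse of $Y_i$ and $G_i$. Thus
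\[
|\Sigma(P)|\le|\Sigma^+|\,|\Sigma^-|.
\]
It remains to find a critical profile $P'$ with $\Sigma(P')=\Sigma^-$.

Put $y=G_d$ and $h=y_H$. For each $i\ne d$, delete all contracts that $i$ prefers to $G_i$. For $d$, delete only the contracts \emph{with $h$} that she prefers to $y$. Call the resulting profile $P'$. Since $G$ is stable at $P$,
\begin{equation}\label{eq:deleted}
z\notin C_H(G+z)\quad\text{for every deleted contract }z.
\end{equation}

\emph{Step 1: $\Sigma(P')=\Sigma^-$.} Allocations in $\Sigma^-$ contain no deleted contract, so they remain stable at $P'$. In particular, $G$ does. Each $i\ne d$ has her first choice under $P_i'$ in $G$, so she also receives $G_i$ in the doctor-optimal allocation at $P'$. By (S2), that allocation matches $d$ with $h$. Her best remaining contract with $h$ is $y$. Hence $G$ is doctor-optimal at $P'$.

Now let $Z\in\Sigma(P')$. Then $Z\le G$, under $P'$ and so also under $P$. Each contract in $G\setminus Z$ is preferred by its doctor to her assignment in $Z$ and does not block $Z$ at $P'$. So $C_H(G\cup Z)=Z$ by (C2). By \eqref{eq:deleted} and (C3), no deleted contract blocks $Z$ at $P$. Therefore $Z\in\Sigma^-$.

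\emph{Step 2: $P'$ is critical.} Let $U=\{z:z\,R_d\,g\}$, and let $U'$ be $U$ without the deleted contracts. Then $U'$ contains $y$ and $g$, and $U'=\{z:z\,R'_d\,g\}$. We claim that $U'$ is safe. For $z\in U\setminus U'$, \eqref{eq:deleted} and (C1) give $y\in C_h(G+z)$, and hence $C_h(\{y,z\})=\{y\}$. Suppose that $M$ excludes $U'$. By (C1), $C_H(M)=M$ and $x\notin C_H(M+x)$ for all $x\in U'$, including $x=y$. By (C4), the same holds for every $z\in U\setminus U'$. So $M$ excludes $U$ by (C2), although $U$ is safe. This proves the claim.

It follows that $g(P'_d)\,R'_d\,g$. Every allocation in $\Sigma^-$ other than $G$ gives $d$ less than $g$, and so misses her new floor. The allocation $G$ meets it by Lemma~\ref{lem:floor}(b). Thus $P'$ is critical and $|\Sigma^-|\le c$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Consider a many-to-one market in which hospitals satisfy substitutability and LAD, and let $q\in[0,1]$.
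\begin{enumerate}[(a)]
\item $\phi^q$ is obviously manipulable in the best case if and only if $q>1/m$.
\item $\phi^q$ is obviously manipulable in the worst case if and only if $q>1/c$.
\end{enumerate}
Consequently, $\phi^q$ is NOM if and only if $q\le1/\kappa$. Moreover, $\kappa=1$ if and only if $m=1$.
\end{theorem}

\begin{proof}
(a) Let $q\le1/m$ and fix $P_d$. Let the other doctors accept nothing, and put $t=t(P_d)$. If $t=\emptyset$, only the empty allocation is stable. Otherwise $\{t\}$ is stable. Moreover, every stable allocation consists of one contract in $A_d$ with the hospital $t_H$, since otherwise $t$ blocks. In both cases $k\le m$, so $kq\le1$ and $d$ receives $t$. Theorem~\ref{thm:char}(b) applies.

Now let $q>1/m$. Take a pair $(d,h)$ with contracts $x^1,\dots,x^m$ such that
\[
\{x^m\}\,P_h\cdots P_h\,\{x^1\}\,P_h\,\emptyset .
\]
As in \citet{apr2025note}, let $d$ have the reverse ranking $P_d:x^1,\dots,x^m$. Fix any $P_{-d}$. Suppose that $Y\in\Sigma(P)$ contains $x^1$, and put $Y'=Y-x^1+x^s$ with $s\ge2$. We show that $Y'$ is stable.

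By substitutability, $C_H(Y+x^s)\subseteq Y'$. By LAD, this choice has at least $|Y|=|Y'|$ elements. So $C_H(Y\cup Y')=Y'$, and $Y'$ is individually rational. By (C3) and the stability of $Y$, no contract of a doctor other than $d$ blocks $Y'$. The contracts that $d$ prefers to $x^s$ are rejected by $h$ whenever $x^s$ is available. Thus $Y'$ is stable.

Each of $x^2,\dots,x^m$ therefore appears in at least as many stable allocations as $x^1$. So $x^1$ appears in at most $k/m<kq$ of them, and $\phi^q_d(P)\ne x^1$. As $P_{-d}$ was arbitrary and $x^1=t(P_d)$, Theorem~\ref{thm:char}(b) gives an obvious manipulation.

(b) Suppose that exactly $a$ of the $k$ stable allocations at $P$ meet $d$'s floor. Since $a\ge1$, $\phi^q(P)$ meets it if and only if $\lceil kq\rceil\le a$, that is, $q\le a/k$. By Lemma~\ref{lem:share}, $a/k\ge1/c$. Equality holds for some doctor at a critical profile with $c$ stable allocations. Now apply Theorem~\ref{thm:char}(a).

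Finally, if $m=1$, Lemma~\ref{lem:miss} shows that every stable allocation meets every floor, so $c=1$.
\end{proof}

The theorem of \citet{apr2025note} follows because $m$ can be arbitrarily large. If hospitals care first about whom they hire and only then about the terms, $m$ alone determines the threshold.

\begin{corollary}\label{cor:consecutive}
Consider a one-to-one market in which no hospital ranks a contract of one doctor between two acceptable contracts of another. Then $\phi^q$ is NOM if and only if $q\le1/m$.
\end{corollary}

\begin{proof}
We show that $c\le m$. Let $G$ be the only allocation in $\Sigma(P)$ that meets $d$'s floor, and let $Y$ be another stable allocation. By Lemma~\ref{lem:miss}, $Y_d$ is a contract $y$ with some hospital $h$, and $d$'s best contract $x$ in $A_d\cap\X_h$ is at least as good as her floor. The allocation $Y-y+x$ is individually rational, and no contract between $d$ and $h$ blocks it. Any other blocking contract would also block $Y$, because $d$ prefers $x$ to $y$ and $h$ ranks no other doctor between them. So $Y-y+x$ is stable and equals $G$. Hence $Y$ differs from $G$ only in the terms of $d$'s contract, which leaves at most $m-1$ possibilities.
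\end{proof}

\subsection{One alternative contract}

In general, $c$ can be far larger than $m$. Take three doctors $d,i_1,i_2$ and three hospitals $h,j_1,j_2$. The pair $(d,h)$ has two contracts $x^1,x^2$. Every other pair has one, which we denote by the partner's name. The rankings are
\[
\begin{array}{ll@{\qquad\qquad}ll}
d: & j_1,\ j_2,\ x^1,\ x^2 & h: & x^2,\ i_1,\ i_2,\ x^1\\
i_1: & j_1,\ h,\ j_2 & j_1: & i_2,\ i_1,\ d\\
i_2: & j_2,\ h,\ j_1 & j_2: & i_1,\ i_2,\ d.
\end{array}
\]
There are three stable allocations and two of them contain $x^2$, so the median mechanism gives $x^2$ to $d$. If she deletes $x^2$, she is still always matched, since two rivals cannot fill three hospitals. This is an obvious manipulation, although $q=1/m$. We now generalize the example.

Let $\N$ be a one-to-one market with doctors $I$, hospitals $J$ and at most one contract per pair. Let $F(\N)$ be the maximum, over doctors' profiles, of the number of stable allocations that match every doctor. We allow the empty market, for which $F=1$. For $\ell\ge2$, form a one-to-one market $\N^\ell$ by adding a doctor $d$, a hospital $h$, and the following contracts:
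\begin{itemize}
\item $x^1,\dots,x^\ell$ between $d$ and $h$;
\item $u_i$ between $i$ and $h$, for each $i\in I$;
\item $w_j$ between $d$ and $j$, for each $j\in J$.
\end{itemize}
Hospital $h$ accepts all its contracts. It ranks $x^\ell,\dots,x^2$ first, then the $u_i$ in any order, and then $x^1$. Each $j\in J$ adds $w_j$ as its last acceptable contract.

\begin{lemma}\label{lem:extension}
In $\N^\ell$ we have $c\ge1+(\ell-1)F(\N)$, with equality if $\ell=2$.
\end{lemma}

\begin{proof}
Write $F=F(\N)$. For the inequality we may assume $F\ge1$. Take a profile $Q$ of $\N$ that attains $F$, and let $G$ be its doctor-optimal allocation. By (S2), all its stable allocations match $I$ with the same set $J^*$ of $|I|$ hospitals. Obtain $P_i$ from $Q_i$ by inserting $u_i$ immediately below $G_i$. Let $P_d$ list the contracts $w_j$, $j\in J^*$, in any order, followed by $x^1,\dots,x^\ell$. We claim that
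\begin{equation}\label{eq:stableset}
\Sigma(P)=\{G+x^1\}\cup\{Z+x^s:Z\in\Sigma(Q),\ 2\le s\le\ell\}.
\end{equation}

The listed allocations are individually rational, and no contract of $\N$ blocks them. Each $j\in J^*$ holds a contract better than $w_j$. No contract between $d$ and $h$ blocks, because their rankings are opposed. Finally, $u_i$ is worse than $G_i$ for $i$, and worse than $x^s$ for $h$ when $s\ge2$. So these allocations are stable.

Conversely, let $Y\in\Sigma(P)$. The stable allocation $Y\vee(G+x^1)$ contains no $u_i$. By (S2) it matches $h$, and so matches $h$ with $d$. Hence $Y_d$ is not one of the $w_j$. By (S2) again, $Y_d=x^s$ for some $s$. Then $Y-x^s\in\Sigma(Q)$. If $s=1$, every $i$ prefers $Y_i$ to $u_i$, since otherwise $u_i$ blocks. In that case $Y-x^1=G$. This proves \eqref{eq:stableset}.

The set $\{w_j:j\in J^*\}+x^1$ is safe, because excluding it would require filling $|I|+1$ hospitals with $|I|$ doctors. So $d$'s floor is at least as good as $x^1$, and only the doctor-optimal allocation $G+x^1$ meets it. Thus $P$ is critical, and it has $1+(\ell-1)F$ stable allocations.

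Now let $\ell=2$, let $P$ be any profile, and suppose that $Y\in\Sigma(P)$ misses some doctor's floor. By Lemma~\ref{lem:miss}, that doctor is $d$ and $Y_d=x^2$. The allocation $Y-x^2$ is stable in $\N$ at the restriction of $P$. Suppose that it leaves some $i\in I$ unmatched. Then $Y-x^2+u_i$ excludes the safe set $U=\{z:z\,R_d\,g(P_d)\}$. Indeed, $x^2\notin U$, hospital $h$ prefers $u_i$ to $x^1$, and each $w_j\in U$ is rejected because it does not block $Y$. This is a contradiction. So at most $F$ stable allocations miss a floor, and $c\le1+F$.
\end{proof}

Let $f(n)$ be the maximum number of stable matchings in a marriage market with $n$ agents on each side and complete strict lists, with $f(0)=1$. The study of this function goes back to \citet{knuth1976}. \citet{karlin2018} proved that $f(n)\le\beta^n$ for some constant $\beta$; see \citet{kawarabayashi2026} for a recent improvement of the constant.

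\begin{theorem}\label{thm:extremal}
Let $n\ge1$ and $\ell\ge2$. Among one-to-one markets with $n$ doctors, in which one pair has $\ell$ contracts and every other pair has at most one, the largest value of $\kappa$ is
\[
1+(\ell-1)f(n-1).
\]
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:extension} to a marriage market that attains $f(n-1)$.

For the upper bound, first consider a one-to-one market with $n-1$ doctors and at most one contract per pair. It has at most $f(n-1)$ stable allocations at any profile. Indeed, by (S2) they all match the same agents. If we discard the other agents and complete the lists at the bottom, these allocations remain stable. Also, $f$ is nondecreasing, as one sees by adding two agents who rank each other first.

Now let $(d,h)$ be the pair with $\ell$ contracts, and fix a profile. By Lemma~\ref{lem:miss}, a stable allocation that misses a floor contains a contract between $d$ and $h$ other than the one that $h$ ranks last. Its remaining contracts form a stable allocation of the market without $d$ and $h$. So there are at most $(\ell-1)f(n-1)$ such allocations, and $c\le1+(\ell-1)f(n-1)$. The same bound holds for $m$, since $m\le\ell$.
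\end{proof}

\begin{corollary}\label{cor:small}
Let $q\in(0,1]$ and $L=\lceil\log_2(1/q)\rceil$. Consider the one-to-one markets in which one pair has two contracts and every other pair has at most one.
\begin{enumerate}[(a)]
\item $\phi^q$ is obviously manipulable in such a market with $2L+1$ doctors and $8L+2$ contracts.
\item The least number of doctors in such a market where $\phi^q$ is obviously manipulable is the least $n$ with $1+f(n-1)>1/q$. It is $\Theta(\log(1/q))$ as $q\to0$.
\end{enumerate}
In contrast, $\phi^q$ is NOM in every many-to-one market with substitutability, LAD and at most $\log_2(1/q)$ contracts.
\end{corollary}

\begin{proof}
Let $\N$ consist of $L$ disjoint copies of a $2\times2$ marriage market with two stable matchings. Then $\N^2$ has the size stated in (a), and $c=1+2^L>1/q$. Part (b) follows from Theorems~\ref{thm:threshold} and~\ref{thm:extremal}, part (a), and the bound $f(n)\le\beta^n$. The last assertion follows from $\kappa\le2^{|\X|}$.
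\end{proof}

\subsection{Recognizing obvious manipulability}

The number $m$ can be read from the hospitals' lists, whereas $c$ is a maximum over profiles. We show next that $c$ cannot be computed in polynomial time unless $\mathrm P=\mathrm{NP}$. The reduction encodes truth values by alternative routes, in the manner of \citet{even1976}. Other hardness results about choosing one side's preferences appear in \citet{berczi2022}.

\begin{lemma}\label{lem:sat}
From a formula in conjunctive normal form, one can construct in polynomial time a one-to-one market $\N$, with at most one contract per pair, such that $F(\N)\ge2$ if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Let the variables be $p_1,\dots,p_r$. By adding the clauses $p_s\vee\neg p_s$, we may assume that every literal occurs. Build a directed graph with vertices $e_1,\dots,e_r$ and one further vertex for each occurrence of a literal in a clause. Put $e_{r+1}=e_1$. For each of the two literals of $p_s$, draw a path from $e_s$ through all occurrences of that literal to $e_{s+1}$. Call it the \emph{route} of the literal. The directed cycles of this graph are exactly the unions of one route per variable.

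The doctors of $\N$ are the vertices and the clauses. Each vertex $v$ has a hospital $\bar v$. This hospital ranks first the clause containing $v$ (if $v$ is an occurrence), then the out-neighbors of $v$ in any order, and last $v$ itself. Each occurrence also has a \emph{private} hospital, which ranks only that occurrence. There is one contract for each listed pair, acceptable to the hospital, and there are no other contracts.

Suppose that the formula has a satisfying assignment. Let $K$ be the cycle formed by the routes of the false literals. For each clause choose a true occurrence in it, which lies outside $K$. Define an allocation $Y$ as follows. Each $v\in K$ is matched with $\bar v$. Each clause is matched with $\bar o$, where $o$ is its chosen occurrence. Each occurrence outside $K$ is matched with its private hospital. Obtain $Y'$ by matching each $\bar v$, $v\in K$, with the successor of $v$ on $K$ instead.

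Both allocations match every doctor. Let each doctor list her contract in $Y$, then her contract in $Y'$ if it is different, and nothing else. Then $Y$ is stable. So is $Y'$, because each $\bar v$ prefers the successor of $v$ to $v$. Hence $F(\N)\ge2$.

Conversely, suppose that $F(\N)\ge2$. By (S2), at some profile the doctor-optimal allocation $Y$ and a different stable allocation $Y'$ both match every doctor, and they match the same hospitals. Let $\pi(i)$ be the partner in $Y'$ of the hospital that employs $i$ in $Y$. Then $\pi$ is a permutation of the doctors with a cycle $K$ of length at least two. For $i\in K$, the hospital of $i$ in $Y$ prefers $\pi(i)$ to $i$, since otherwise $Y_i$ blocks $Y'$.

Thus no $i\in K$ is ranked first by her hospital in $Y$. So $K$ contains no clause, and each $i\in K$ is matched in $Y$ with some $\bar v$, where $\pi(i)$ is an out-neighbor of $v$. We claim that $i=v$. Otherwise $i$ and $\pi(i)$ are two out-neighbors of $v$. Then $v$ is some $e_s$, and $i$ is an occurrence whose only in-neighbor is $v$. Applying the same observation to $\pi^{-1}(i)$ shows that she too is matched with $\bar v$ in $Y$, which is impossible.

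Hence $K$ is a directed cycle of the graph, and $Y$ matches each $v\in K$ with $\bar v$. Declare false the literals whose routes lie on $K$. Each clause is matched in $Y$ with $\bar o$ for one of its occurrences $o$. This occurrence is outside $K$, so it is true.
\end{proof}

\begin{theorem}\label{thm:complexity}
Fix $q\in[0,1]$. Consider the problem of deciding whether $\phi^q$ is NOM in a one-to-one market given by the hospitals' lists. If $q=0$ or $q>1/2$, it is solvable in polynomial time. If $0<q\le1/2$, it is coNP-complete, even when one pair has two contracts and every other pair has at most one.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:threshold}, $\phi^0$ is always NOM, and for $q>1/2$ the mechanism is NOM exactly when $m=1$. Let $0<q\le1/2$.

\emph{Membership.} A set $S\subseteq\X_d$ fails to be safe exactly when the hospitals with an acceptable contract in $S$ can be matched with distinct doctors other than $d$, each through a contract that it prefers to all its contracts in $S$. This is a bipartite matching problem, so floors are computable in polynomial time. By Lemma~\ref{lem:floor}(b) and (S1), exactly one stable allocation meets $d$'s floor if and only if the two DA algorithms agree after $P_d$ is truncated. Therefore $c>1/q$ has a certificate that can be checked in polynomial time: a critical profile, together with $\lfloor1/q\rfloor+1$ distinct stable allocations. The condition $m>1/q$ can be checked directly.

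\emph{Hardness.} Given a formula, let $\N$ be the disjoint union of $L=\lceil\log_2(1/q)\rceil$ copies of the market in Lemma~\ref{lem:sat}. The quantity $F$ is multiplicative over disjoint unions. By Lemma~\ref{lem:extension}, the market $\N^2$ has $m=2$ and $c=1+F(\N)$. If the formula is unsatisfiable, then $\kappa=2\le1/q$. If it is satisfiable, then $\kappa\ge1+2^L>1/q$. So $\phi^q$ is NOM in $\N^2$ exactly when the formula is unsatisfiable.
\end{proof}

\subsection{Many-to-many markets}

We finish with the model of \citet{amp2026}. Any set of contracts is now a feasible outcome. Each agent $i$ has a strict substitutable preference over all subsets of $\X_i$, with choice function $C_i$. A set $Y$ is stable if $C_i(Y)=Y_i$ for all $i$ and no $x\notin Y$ is chosen from $Y+x$ by both of its parties.\footnote{Under substitutability, allowing blocking sets of contracts gives the same notion \citep{hatfield2017}.} A doctor's preference is \textbf{unitary} if she never chooses two contracts with the same hospital. On the \emph{unitary domain}, doctors' true and reported preferences range over all unitary substitutable preferences. Hospitals need not be unitary. Definition~\ref{def:nom} now compares sets of contracts.

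Safety is defined as before: an excluding set $M$ has no contract of $d$ and at most one contract of each other doctor. Fix $P_d$, and rank single contracts by comparing singletons. For each hospital $h$, let $g_h$ be the best contract $x\in\X_d\cap\X_h$ acceptable to $d$ for which
\[
\{z\in\X_d\cap\X_h:\{z\}\,R_d\,\{x\}\}
\]
is safe, if there is one. Let $V(P_d)$ be the set of all these contracts $g_h$.

\begin{theorem}\label{thm:unitary}
In a many-to-many market with substitutable hospital preferences, a stable mechanism $\phi$ on the unitary domain is NOM if and only if, for every $d$ and every $P_d$ in the domain, with choice function $C_d$,
\begin{enumerate}[(a)]
\item $\phi_d(P_d,P_{-d})\,R_d\,C_d(V(P_d))$ for all $P_{-d}$, and
\item $C_d(A_d)\in O^\phi(P_d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $V=V(P_d)$. As in Theorem~\ref{thm:char}, it suffices to show that the best attainable worst case is $C_d(V)$ and the best attainable best case is $C_d(A_d)$. Unitarity gives
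\begin{equation}\label{eq:unitary}
x\notin C_d(\{x,y\})\quad\text{whenever }x_H=y_H\text{ and }\{y\}\,P_d\,\{x\}.
\end{equation}
If $T\subseteq\X_i$ has at most one contract per hospital, doctor $i$ has a report in the domain with choice function $Y\mapsto Y\cap T$. It ranks the subsets of $T$ by decreasing size, with ties broken arbitrarily, and all other sets below $\emptyset$. We say that she \emph{asks for} $T$.

\emph{No report guarantees more than $C_d(V)$.} Let $S^h$ be the set of contracts between $d$ and $h$ that she prefers to $g_h$, or to $\emptyset$ if $g_h$ is undefined. This set is not safe, so some $M^h\subseteq\X_h$ excludes it. Let each $i\ne d$ ask for her contracts in $\bigcup_hM^h$, let $d$ make any report, and let $Z$ be stable.

Suppose that $x\in Z\cap S^h$. Since $d$'s report is unitary, $Z_h\subseteq M^h+x$. As $C_h(M^h+x)=M^h$, there is a contract in $M^h\setminus Z$, and it blocks $Z$ by substitutability. So $Z$ contains no contract of any $S^h$. Each $x\in Z_d\setminus V$ is therefore unacceptable to $d$ or worse than $g_{x_H}$. By \eqref{eq:unitary} and substitutability, $C_d(Z_d\cup V)\subseteq V$. Hence $C_d(V)=C_d(Z_d\cup V)\,R_d\,Z_d$.

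\emph{Some report guarantees $C_d(V)$.} For $g_h\in V$, let $U^h=S^h+g_h$, which is safe. Let $T$ be the union of these sets. Let $d$ report the preference obtained from $P_d$ by moving all sets not contained in $T$ below $\emptyset$. Its choice function $Y\mapsto C_d(Y\cap T)$ is substitutable and unitary. Let $Z$ be stable at this report and any subprofile. Then $Z_d\subseteq T$ and $C_d(Z_d)=Z_d$.

We claim that $g_h\notin C_d(Z_d+g_h)$ for every $g_h\in V\setminus Z$. If $d$ has a contract with $h$ in $Z$, it is better than $g_h$, and the claim follows from \eqref{eq:unitary} and substitutability. Otherwise $Z_h$ has no contract of $d$ and at most one of each other doctor. By safety and (C2), some $y\in U^h$ belongs to $C_h(Z_h+y)$. Since $y$ does not block, $y\notin C_d(Z_d+y)$. This is the claim if $y=g_h$. If $y\ne g_h$, it implies the claim by \eqref{eq:unitary} and (C4). Now (C2) gives $Z_d=C_d(Z_d\cup V)\,R_d\,C_d(V)$.

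\emph{The best case.} Every outcome for $d$ is a subset of $A_d$, so none is better than $C_d(A_d)$. This set has at most one contract per hospital. If $d$ asks for it and the others ask for nothing, she receives all of it, since any missing contract would block.
\end{proof}

\begin{remark}
Theorem~\ref{thm:char} also shows how to repair a quantile mechanism in a many-to-one market with substitutability and LAD. If at most one doctor reports an acceptable contract, select the doctor-optimal allocation. Otherwise truncate every report at its floor and apply $\phi^q$. By Lemma~\ref{lem:floor}(b), this mechanism is stable and meets all floors. It gives each doctor her top when the others accept nothing. So it is NOM for every $q$. It agrees with $\phi^q$ whenever at least two doctors report acceptable contracts and all stable allocations meet all floors.
\end{remark}

These results complement the comparison of \citet{chen2016manip}, under which a stable mechanism is more manipulable by doctors when its outcomes are worse for them. Along the quantile family, Theorem~\ref{thm:threshold} locates the point at which manipulations become obvious, and shows that it is always the reciprocal of an integer. The example of \citet{apr2025note} lowers this point by adding terms to one relationship, which improves the best and the worst case together. Theorem~\ref{thm:extremal} shows that, for the worst case, a large number of stable allocations elsewhere in the market has the same effect. Our many-to-many result concerns only the characterization of NOM stable mechanisms. We have not determined the thresholds of quantile mechanisms in that model.

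\end{document}
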